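# A SHARP CONDITION NUMBER THRESHOLD FOR SUCCESSIVE APPROXIMATION BY CONVOLUTION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive approximation method of Qi and Chen and its modification by Xu and Sun need nonsingular Jacobians of a smoothed map. We determine, as $n\to\infty$, which bi-Lipschitz condition numbers guarantee this for convolution on $R^n$. Let $c>\pi$ and let $n$ be large. Given any even compactly supported kernel, any initial radius and any method parameters with Armijo constant below $1/2$, we construct a diffeomorphism with condition number at most $1+c/\ln n$ on which, from every distant starting point, the modified method stalls and the original method converges. There is also a single diffeomorphism with this bound all of whose convolutions with such kernels have a singular point. The constant $\pi$ is sharp: for $c<\pi$ and large $n$, both methods converge globally with the Gaussian kernel or with averages over cubes or balls.

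**Key words** global convergence; successive approximation; nonsmooth equation; convolution; bi-Lipschitz map

## 1 Introduction

Let $F:R^n\to R^n$ be continuous but possibly not differentiable. To solve

$$F(x)=0,\tag{1}$$

Qi and Chen [2] split $F=f_k+g_k$ with $f_k$ of class $C^1$, and take Newton steps with the Jacobian of $f_k$. They use the supremum norm $\|g_k\|_\infty$ to decide when to replace $f_k$. Xu and Sun [1] use the value of $g_k$ at one point instead. Put $\theta=\frac12\|F\|^2$ and $\theta_k=\frac12\|f_k\|^2$.

**The successive approximation method (SAM) and its modification (MSAM)**

Choose $\rho,\alpha,\delta\in(0,1)$, $0<\sigma<1-\alpha$, a point $x_0$, and $f_0$ with $\|g_0\|_\infty<\beta_0=\frac\alpha2\|F(x_0)\|$. While $F(x_k)\ne0$:

1. Find $d_k$ from $f_k'(x_k)d_k=-F(x_k)$.
2. Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k$ is the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with $\theta_k(x_k+\lambda d_k)-\theta_k(x_k)\le-2\sigma\lambda\theta(x_k)$. Stop if $F(x_{k+1})=0$.
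3. Update the approximation.
   - *SAM:* keep $f_k$ if $\|g_k\|_\infty<\alpha\|F(x_{k+1})\|$. Otherwise choose $f_{k+1}$ with $\|g_{k+1}\|_\infty<\frac12\min\{\alpha\|F(x_{k+1})\|,\|g_k\|_\infty\}$.
   - *MSAM:* keep $f_k$ and $\beta_k$ if $\|g_k(x_{k+1})\|<\alpha\|F(x_{k+1})\|$. Otherwise choose $f_{k+1}$ with $\|g_{k+1}(x_{k+1})\|\le\frac\alpha2\|F(x_{k+1})\|$ and $\|g_{k+1}\|_\infty\le\beta_{k+1}=\delta\beta_k$.

Theorem 1 of [1] gives $F(x_k)\to0$ under three hypotheses: a level set of $\theta$ is bounded (Assumption 1), every $f_k'(x_k)$ is nonsingular (Assumption 2), and $f_k'$ is nonsingular at an accumulation point for large $k$. The proposed source of the $f_k$ is convolution. The last two hypotheses concern the approximations, and we ask how far they can be replaced by good conditioning of $F$ itself. Let $l(F)>0$ and $L(F)$ be the best constants in

$$l(F)\|x-y\|\le\|F(x)-F(y)\|\le L(F)\|x-y\|,$$

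and put $\kappa(F)=L(F)/l(F)$. Such a bi-Lipschitz map is onto, by invariance of domain. Hence (1) has exactly one solution, and Assumption 1 holds.

Nonsingularity of a smoothing is usually derived from extra structure, such as the $P$-function property [3] or a nonsingular generalized Jacobian [6]. Without such structure, Shikata [4] showed that mollification gives a nonsingular map when $\kappa$ is close enough to $1$, depending on $n$. The best explicit bound we know in the literature is Karcher's [5], quoted in [6, (1.7)], which amounts to $\kappa\le1+(8(n-1)/\pi)^{-1/2}$. The scale $\kappa-1\asymp1/\ln n$ occurs in the work of Matoušková [7] and Kalton [8] on a different problem, uniform approximation by isometries.

We show that the threshold for convolution is

$$\kappa=1+\frac{\pi+o(1)}{\ln n}\qquad(n\to\infty).$$

Above it, every even kernel can produce a singular Jacobian, and one map does so for all even compactly supported kernels at once (Theorem 1). For these kernels and $\sigma<1/2$, the pointwise test can then destroy convergence that the SAM retains (Theorem 2). Below the threshold, the usual kernels give uniformly nonsingular Jacobians and both methods converge (Theorem 3).

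Three earlier ideas are used. The slow logarithmic twist and the approximate linearity of near-isometries go back to John [9], and Matoušková used such twists in high dimension. Lemma 4 is a dimension-free, asymptotic counterpart of the sharp planar rotation estimate of Gutlyanskiĭ and Martio [10]. Powell [11] found that Newton's method with a line search can stall at a singular Jacobian; see also [12]. In our example the Jacobians of $F$ are almost orthogonal, and the smoothing creates the singularity.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

## 2 Examples and Failure of Global Convergence

**Definition 1** A *kernel* is an even probability density $\psi$ on $R^n$ with finite first moment. If $X$ has density $\psi$, the convolution of $F$ with radius $\varepsilon>0$ is

$$F_\varepsilon(x)=\mathbb E\,F(x+\varepsilon X).$$

A method *uses* $\psi$ if every $f_k$ is some $F_{\varepsilon_k}$. Any radii that meet the requirements of the method are allowed.

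For Lipschitz $F$, the map $F_\varepsilon$ is $C^1$, with $F_\varepsilon'(x)=\mathbb E F'(x+\varepsilon X)$ and $\|F-F_\varepsilon\|_\infty\le\varepsilon L(F)\mathbb E\|X\|$. So allowed radii always exist. Convolution leaves affine maps unchanged.

**Lemma 1** Let $0<\omega\le\pi/2$, $c>2\omega$ and $K=(1+c/\ln n)^{1/2}$. If $n\ge n_0(c,\omega)$, then for every kernel on $R^n$ there are a map $H$ and a unit vector $v$ such that

$$K^{-1}<l(H)\le L(H)<K<2,\tag{2}$$

$$H(0)=H_1(0)=0,\qquad H_1'(0)v=(\cos\omega)v.\tag{3}$$

One can take $H$ either (a) positively homogeneous and $C^\infty$ off the origin, or (b) $C^\infty$ and equal to the identity outside a compact set.

**Proof** The idea is that most of the mass of any kernel lies close to a cone of codimension two, around which we can twist. All $O$ and $o$ terms in this proof are uniform in $\psi$.

*Coordinates.* In orthonormal coordinates write $x=(t,y,w)\in R\times R^{n_1}\times R^{n_2}$, with $|n_1-n_2|\le1$. Put $v=(1,0,0)$ and

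$$s=\frac{\|y\|-\|w\|}{\sqrt2},\qquad r=\frac{\|y\|+\|w\|}{\sqrt2},\qquad z=t+is.$$

Then $\|x\|^2=|z|^2+r^2$. For a standard Gaussian vector,

$$\mathbb E(\|y\|-\sqrt{n_1})^2\le\mathbb E(\|y\|^2-n_1)^2/n_1=2,$$

and likewise for $w$. Hence $\mathbb E|z|^2\le1+(2\sqrt2+1)^2/2\le9$. By homogeneity, the mean of $|z|^2$ on the unit sphere is at most $9/n$.

Let $\ell=\ln^2n$, $u_0=\ell/\sqrt n$ and $u_1=1/\ell$. Choose the orthonormal coordinates uniformly at random. By Markov's inequality, some choice satisfies both

$$\mathbb P\big(|z(X)|\ge u_0\|X\|\big)\le27/\ell^2,\qquad \mathbb E|z(X)|\le9\,\mathbb E\|X\|/\sqrt n.\tag{4}$$

We fix this choice.

*The twist.* Since $\ln(u_1/u_0)=(\frac12+o(1))\ln n$, there is a smooth $\Theta:[0,\infty)\to[0,\omega]$, equal to $\omega$ on $[0,u_0]$ and to $0$ on $[u_1,\infty)$, with

$$|u\Theta'(u)|\le\gamma=(2\omega+o(1))/\ln n.$$

Take a smooth $\tau:(0,\infty)\to[0,1]$ with $|u\tau'(u)|\le1$. We require $\tau=1$ on an open interval $J$ so large that

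$$\mathbb P(\|X\|\notin J)\le\ell^{-2},\qquad \mathbb E\big[\tau(\|X\|)\|X\|\big]\ge\tfrac12\mathbb E\|X\|.$$

In case (a) let $\tau\equiv1$. In case (b) let $\tau$ have compact support in $(0,\infty)$.

On the cone $|z|<2u_1\|x\|$ we have $\|y\|,\|w\|\ge\|x\|/2$. So $z$, $r$, $\hat y=y/\|y\|$ and $\hat w=w/\|w\|$ are smooth coordinates there. Let $T$ keep $r,\hat y,\hat w$ and send

$$z\mapsto e^{i\phi}z,\qquad \phi=\tau(\|x\|)\,\Theta(|z|/\|x\|).$$

Elsewhere let $T$ be the identity. The map $T$ preserves $|z|$ and $\|x\|$, and replacing $\phi$ by $-\phi$ gives its inverse. Thus $T$ is a homeomorphism of $R^n$ and a diffeomorphism off the origin.

The directions of $t,s,r$ are the orthonormal vectors

$$v,\qquad e(x)=(0,\hat y,-\hat w)/\sqrt2,\qquad (0,\hat y,\hat w)/\sqrt2,$$

and they are the same at $x$ and at $T(x)$. On their orthogonal complement, $T'$ acts by the two scalars $(r\pm\tilde s)/(r\pm s)=1+O(1/\ell)$, where $\tilde s=\operatorname{Im}(e^{i\phi}z)$. On their span it acts by

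$$(dz,dr)\mapsto\big(e^{i\phi}(dz+iz\,d\phi),\,dr\big),\qquad iz\,d\phi=ik\frac z{|z|}\,d|z|+O(\|dx\|/\ell).$$

Here $k=\tau(\|x\|)\,u\Theta'(u)$ with $u=|z|/\|x\|$, so $|k|\le\gamma$, and $k=0$ near $z=0$.

Up to $O(1/\ell)$, therefore, $T'$ is an orthogonal matrix times a planar shear with parameter $k$. The shear has singular values $\sqrt{1+k^2/4}\pm|k|/2$. Integrating the derivatives of $T$ and $T^{-1}$ along segments gives

$$L(T),\ 1/l(T)\le1+(\omega+o(1))/\ln n.\tag{5}$$

*The correction.* Where $|z|<u_0\|x\|$ and $\|x\|\in J$, we have $T'(x)v=(\cos\omega)v+(\sin\omega)e(x)$. The field $e$ is defined almost everywhere and is odd, so $\mathbb Ee(X)=0$. Also $\|T(x)-x\|\le2|z|$. By (4), the vectors

$$a=\mathbb ET'(X)v-(\cos\omega)v,\qquad m=\mathbb ET(X)$$

satisfy $\|a\|=O(\ell^{-2})$ and $\|m\|=O(\mathbb E\|X\|/\sqrt n)$.

The functions $\mu(x)=\tau(\|x\|)t$ and $\nu(x)=\tau(\|x\|)\|x\|$ are $2$-Lipschitz. They satisfy $\mathbb E\partial_t\mu(X)\ge\frac12$ and $\mathbb E\nu(X)\ge\frac12\mathbb E\|X\|$. Put

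$$H(x)=T(x)-\frac{\mu(x)}{\mathbb E\partial_t\mu(X)}\,a-\frac{\nu(x)}{\mathbb E\nu(X)}\,m.$$

Since $\mu$ and $\partial_t\nu$ are odd, their means vanish, and (3) follows. The Lipschitz constant of $H-T$ is $o(1/\ln n)$. As $K=1+(c/2+o(1))/\ln n$, (5) gives (2). The choice of $\tau$ gives (a) or (b). ∎

**Lemma 2** Let $c>\pi$, $n\ge n_0(c,\pi/2)$, and let $\psi$ be a compactly supported kernel. There are unit vectors $v,\xi$ and a $C^\infty$ map $G$, equal to the identity outside a compact set and satisfying (2), such that:

- (i) $G(0)=G_1(0)=0$;
- (ii) $A=G_1'(0)$ has rank $n-1$, with $Av=0$ and $\xi^TA=0$;
- (iii) $\xi^TG_1''(0)[v,v]>0$;
- (iv) $G_1(tv)\ne0$ for all $t\ne0$.

**Proof** Take $H$ and $v$ from Lemma 1(b) with $\omega=\pi/2$. Choose $R\ge1$ such that $H_1(x)=x$ for $\|x\|\ge R$. Let $\chi\in C_c^\infty$ equal $1$ on $\{\|x\|\le R\}+\operatorname{supp}\psi$.

Take a unit vector $w\perp v$ and put $q(x)=(v^Tx)^2-\lambda(w^Tx)^2$, with $\lambda$ chosen so that $\mathbb Eq(X)=0$. Convolution leaves $q$ unchanged. Take an arbitrarily small matrix $P$ such that $Pv=0$ and $A=H_1'(0)+P$ has rank $n-1$. Let $\xi$ be a unit vector with $\xi^TA=0$. For $\zeta\in R^n$ put

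$$G(x)=H(x)+\chi(x)\big(Px+q(x)\zeta\big).$$

Then $G_1(x)=H_1(x)+Px+q(x)\zeta$ for $\|x\|\le R$, which gives (i) and (ii). For small $P$ and $\zeta$, (2) persists and (iv) holds for $|t|\ge R$.

Choose $\zeta$ outside two null sets, the curve $\{-H_1(tv)/t^2:t\ne0\}$ and the hyperplane $\xi^T(H_1''(0)[v,v]+2\zeta)=0$. This gives (iv), and also (iii) after a possible change of the sign of $\xi$. ∎

By (ii), the adjugate of $A$ is $c_0v\xi^T$ with $c_0\ne0$. Put $\Delta(x)=\det G_1'(x)/c_0$. The formulas of Jacobi and Cramer give

$$\Delta(0)=0,\qquad \partial_v\Delta(0)=\xi^TG_1''(0)[v,v]>0,\qquad G_1'(x)^{-1}=\frac{v\xi^T+o(1)}{\Delta(x)},\tag{6}$$

the last as $x\to0$ with $\Delta(x)\ne0$.

**Theorem 1** Let $c>\pi$ and $n\ge n_0(c,\pi/2)$.

(a) For every kernel there is a map $F$, smooth off the origin, with $\kappa(F)\le1+c/\ln n$, such that $F_\varepsilon'(0)d=-F(0)$ has no solution for any $\varepsilon>0$. Thus neither method, using this kernel, can take a step from $x_0=0$.

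(b) There is one $C^\infty$ diffeomorphism $F$ with $\kappa(F)\le1+c/\ln n$ such that, for every compactly supported kernel and every $\varepsilon>0$, $\det F_\varepsilon'$ takes both signs. In particular it vanishes somewhere.

**Proof** (a) Take $H$ from Lemma 1(a) with $\omega=\pi/2$. By homogeneity, $H_\varepsilon'(0)=H_1'(0)$ for all $\varepsilon$. Put $F=H+\xi$, with $\xi$ outside the range of this singular matrix.

(b) A rescaled kernel is a kernel, so it suffices to treat $\varepsilon=1$. For each compactly supported $\psi$, take $G$ from Lemma 2. By (6), there are points $x^\pm$ with $\pm\det G_1'(x^\pm)>0$. These signs persist under matrix perturbations of norm less than some $2r(\psi)>0$.

Since $L^1$ is separable, countably many of the open $L^1$ balls with centre $\psi$ and radius $r(\psi)$ cover all compactly supported kernels. Let $\psi^j,G^j,x_j^\pm$ be the corresponding data. Choose $R_j$ so that the ball $B(0,R_j)$ contains the support of $G^j-\mathrm{id}$ and the sets $x_j^\pm+\operatorname{supp}\psi^j$. Take a disjoint, locally finite family of balls $B(a_j,R_j)$. Define $F(x)=a_j+G^j(x-a_j)$ on the $j$th ball, and $F(x)=x$ elsewhere.

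Each ball is mapped onto itself. So $F$ is a diffeomorphism with $\|F'\|,\|(F')^{-1}\|\le K$, and $\kappa(F)\le K^2$. If $\|\psi-\psi^j\|_{L^1}<r(\psi^j)$, then the Jacobian of $F*\psi$ at $a_j+x_j^\pm$ differs from that of $G^j*\psi^j$ at $x_j^\pm$ by less than $2r(\psi^j)$. ∎

To compare the two methods we need the convergence argument of [1, 2]. We include it because the lower bound (7) of [1] for the residual does not follow from the pointwise test.

**Lemma 3** Let $F$ be bi-Lipschitz, and let a run of either method using $\psi$ have reached $x_j$. Suppose that every $f_k$ selected for $k\ge j$ has an everywhere nonsingular Jacobian. Then the run is well defined, and it stops at or converges to the solution of (1).

**Proof** In both methods $\|g_k(x_k)\|\le\alpha\|F(x_k)\|$. Hence

$$\theta_k'(x_k)d_k=-f_k(x_k)^TF(x_k)\le-2(1-\alpha)\theta(x_k),\tag{7}$$

and the line search terminates. Assume the run is infinite.

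If $f_k$ is replaced infinitely often, then $\|g_k\|_\infty\to0$. Let $i$ be the last replacement index not exceeding $k$. Since $\|f_i(x_k)\|\le\|f_i(x_i)\|$,

$$\|F(x_k)\|\le\|F(x_i)\|+2\|g_i\|_\infty\le\|g_{i-1}\|_\infty/\alpha+2\|g_i\|_\infty\to0.$$

Otherwise $f_k=f$ for all large $k$. Then $\|f(x_k)\|$ eventually decreases, so $x_k$ and $d_k$ are bounded, and $\sum\lambda_k\theta(x_k)<\infty$. The gradient of $\|f\|^2$ is uniformly continuous on bounded sets. By (7), $\lambda_k$ is therefore bounded away from zero along any subsequence on which $\theta(x_k)$ is. Thus $F(x_k)\to0$ again. In both cases $x_k\to F^{-1}(0)$. ∎

**Theorem 2** Let $c>\pi$ and $n\ge n_0(c,\pi/2)$. Fix a compactly supported kernel $\psi$, an initial radius $\varepsilon_0$, and parameters $\rho,\alpha,\delta,\sigma$ with $\sigma<1/2$. There is a $C^\infty$ diffeomorphism $F$ with $\kappa(F)\le1+c/\ln n$ such that, for every $x_0$ outside some ball, $f_0=F_{\varepsilon_0}$ is allowed and the following hold.

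(a) The MSAM generates an infinite sequence satisfying Assumptions 1 and 2 of [1]. It never replaces $f_0$, and $\inf_k\|F(x_k)\|>0$.

(b) Every run of the SAM using $\psi$ stops at or converges to the solution of (1).

**Proof** Absorbing $\varepsilon_0$ into $\psi$, assume $\varepsilon_0=1$. Take $G,v,\xi$ from Lemma 2, and $R\ge2$ with $G_1(x)=x$ for $\|x\|\ge R$. Let $\chi\in C_c^\infty$, $0\le\chi\le1$, equal $1$ on a centred ball containing $\{\|x\|\le R\}+\operatorname{supp}\psi$. For $0<b<1/4$ and $\|p\|\le b$, put

$$F=G+b\chi\xi-(1-\chi)p,\qquad f=F_1.$$

Then $\|F-G\|_\infty\le b$, and $F-G$ has Lipschitz constant $O(b)$. So $F$ satisfies (2) for small $b$. On $\|x\|\le R$ we have $F=G+b\xi$ and $f=G_1+b\xi$, independently of $p$. Outside this ball, $\|f\|>1$. We choose first $b$ and then $p$.

*Choice of $b$.* Put $\varphi=\frac12\|G_1+b\xi\|^2$, which equals $\theta_0$ on $\|x\|\le R$. Then $\varphi'(0)=0$ and

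$$\varphi''(0)=A^TA+b\,\xi^TG_1''(0).$$

By (ii) and (iii), this matrix is positive definite for small $b$. Moreover,

$$\varphi(tv)-\varphi(0)=\tfrac12\|G_1(tv)\|^2+b\,\xi^TG_1(tv)>0\qquad(t\ne0)\tag{8}$$

for small $b$. Indeed, by (iii) there is $t_0>0$ such that $\xi^TG_1(tv)>0$ for $0<|t|\le t_0$. By (iv), we can require $2b<\inf_{|t|\ge t_0}\|G_1(tv)\|$.

Next, choose $\bar\varepsilon\in(0,1)$ such that $\|G_\varepsilon'-G'\|_\infty\le1/4$ for $\varepsilon\le\bar\varepsilon$. We claim that

$$\inf_{\varepsilon\ge\bar\varepsilon}\|G-G_\varepsilon\|_\infty>0.$$

The map $u=G-\mathrm{id}$ is nonzero and compactly supported. Among the maximizers of $\|u\|$, take a point $\bar x$ of largest norm. Almost surely, at least one of $\bar x\pm\varepsilon X$ is not a maximizer. Hence $\|u(\bar x)\|-\mathbb E\|u(\bar x+\varepsilon X)\|$ is positive. This quantity is continuous in $\varepsilon$, tends to $\|u(\bar x)\|$ as $\varepsilon\to\infty$, and is at most $\|G-G_\varepsilon\|_\infty$. The claim follows.

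We have $\|F-F_\varepsilon\|_\infty\ge\|G-G_\varepsilon\|_\infty-2b$ and $l(G)>1/2$. So we can fix $b$ so small that, in addition, for every $\|p\|\le b$,

$$\|F-F_\varepsilon\|_\infty>2b\ \text{ for }\varepsilon\ge\bar\varepsilon,\qquad F_\varepsilon'\text{ is everywhere nonsingular for }\varepsilon\le\bar\varepsilon.\tag{9}$$

*The trap.* By (i), $F(0)=f(0)=b\xi$. Take an open ball $U$ about $0$, of radius at most $b$, on which

$$\varphi''\succeq\mu I,\qquad \|F-f\|<\alpha\|F\|,\qquad b/2\le\|F\|,\|f\|\le2b,\tag{10}$$

for some $\mu>0$. The open sets $V_h=\{x\in U:\varphi(x)<\varphi(0)+h\}$ shrink to $\{0\}$ as $h\downarrow0$. By (6), the set $\Sigma=\{\Delta=0\}$ meets $V_h$ in a null set for small $h$. Off $\Sigma$, the Newton direction is

$$d(x)=-f'(x)^{-1}F(x)=-\frac{b\,(v+o(1))}{\Delta(x)}\qquad(x\to0).\tag{11}$$

We claim that for small $h$, independent of $p$,

$$x\in V_h\setminus\Sigma,\quad y=x+\lambda d(x),\quad \|f(y)\|\le\|f(x)\|\quad\Longrightarrow\quad y\in V_h.\tag{12}$$

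Any such $y$ has $\|f(y)\|<1$, so $\|y\|\le R$. If the claim failed, there would be $x_j\to0$ and corresponding $y_j\notin U$ with $\|y_j\|\le R$ and $\varphi(y_j)\le\varphi(x_j)$. By (11), a limit point of the $y_j$ has the form $tv$ with $t\ne0$. It satisfies $\varphi(tv)\le\varphi(0)$, contrary to (8).

By (10), (7) and (12), steps 1 and 2 with $f_k=f$ define a map $\Phi:V_h\setminus\Sigma\to V_h$. This map does not depend on $p$.

*Choice of $p$.* If the step $\lambda$ is accepted at $x$, strong convexity on $U$ gives

$$0\ge-\lambda f(x)^TF(x)+\tfrac\mu2\lambda^2\|d(x)\|^2.$$

By (11), $\lambda=O(\Delta(x)^2)$. Put $w^T=\xi^Tf''(0)[v,\cdot]$, so that $w^Tv>0$. Differentiating $f'd=-F$ and using (6) and (11), we get

$$d'=-(f')^{-1}\big(f''[d,\cdot]+F'\big)=b\Delta^{-2}\big(vw^T+o(1)\big).$$

Therefore $I+\lambda d'(x)=I+s\,vw^T+o(1)$, with $s\ge0$ bounded. Its determinant is $1+s\,w^Tv+o(1)$, which is positive once $h$ is small. Fix such an $h$.

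At each point, $\Phi$ thus agrees with one of the countably many smooth maps $x\mapsto x+\rho^md(x)$, and that map is a local diffeomorphism there. Hence preimages of null sets under $\Phi$ are null. So the orbit of almost every point of $V_h$ avoids $\Sigma$ forever. Let $p$ be such a point.

*The two runs.* For large $\|x_0\|$, the choice $f_0=f$ is allowed, and $F(x)=f(x)=x-p$ near $x_0$. Thus $d_0=p-x_0$. The unit step is accepted if $\varphi(p)\le(1-2\sigma)\theta(x_0)$, which holds for large $\|x_0\|$. So $x_1=p$ in both methods.

By (10), the pointwise test is passed everywhere in $V_h$. The MSAM therefore keeps $f$ and follows the orbit of $p$. Its Newton matrices are all nonsingular, and $\|F(x_k)\|\ge b/2$ for $k\ge1$. This proves (a).

By (9) and (10), $\|g_0\|_\infty>2b\ge\|F(p)\|$. The SAM therefore replaces $f$ at $x_1$, and $\|g_k\|_\infty<b$ for all $k\ge1$. By (9), all these $f_k$ have everywhere nonsingular Jacobians. Lemma 3 proves (b). ∎

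## 3 Sharpness and Global Convergence

In this section $n\ge2$. After multiplying $F$ by a constant we have $L(F)^2+l(F)^2=2$, so that

$$\big|\,\|F(x)-F(y)\|^2-\|x-y\|^2\big|\le\eta\|x-y\|^2,\qquad \eta=\frac{\kappa^2-1}{\kappa^2+1}\le\kappa-1.\tag{13}$$

The inequality remains true if $\eta$ is increased. For a fixed unit vector $v$, write

$$D(x,r)=\big(F(x+rv)-F(x)\big)/r.$$

**Lemma 4** There are absolute constants $C,\eta_0>0$ with the following property. If the inequality in (13) holds with $0<\eta\le\eta_0$, then for $0<r\le R$ and $\|y-x\|\le R$,

$$\angle\big(D(y,r),D(x,R)\big)\le(1+C\eta^{1/3})\,\eta\ln(R/r)+C\eta^{2/3}.$$

**Proof** All implied constants are absolute. By translation, assume $y=0$ and $F(0)=0$. Polarization gives

$$|\langle F(a),F(a')\rangle-\langle a,a'\rangle|\le2\eta(\|a\|^2+\|a'\|^2).\tag{14}$$

If $\|a_1\|,\|a_2\|\le r$ and $|\lambda_1|,|\lambda_2|\le1$, then

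$$Z:=F(\lambda_1a_1+\lambda_2a_2)-\lambda_1F(a_1)-\lambda_2F(a_2)=O(\eta r).\tag{15}$$

Indeed, if $Z\ne0$, surjectivity gives $a'$ with $F(a')=rZ/\|Z\|$, and $\|a'\|\le2r$. Then (14) yields $r\|Z\|=\langle Z,F(a')\rangle=O(\eta r^2)$.

By (15), $D(x,R)-D(0,R)=O(\eta)$. So it suffices to compare $D(0,r)$ and $D(0,R)$. Applying (15) repeatedly to radii with ratio at most $2$, we also get the rough bound

$$\|F(ru)/r-F(Ru)/R\|=O\big(\eta(1+\ln(R/r))\big)\qquad(\|u\|=1).\tag{16}$$

Let $N=\lfloor\eta^{-1/3}\rfloor$. We shall prove, for every $r>0$, that

$$\angle\big(D(0,r),D(0,e^Nr)\big)\le\eta N+O(\eta).\tag{17}$$

The lemma then follows by dividing $[\ln r,\ln R]$ into intervals of length $N$ and using (16) on the remainder.

Fix a unit vector $w\perp v$. Put $u(s)=v\cos s+w\sin s$ and $r_j=re^{j/N}$ for $0\le j\le M=N^2$. Separate the first Fourier harmonic:

$$U_j(s):=F(r_ju(s))/r_j=a_j\cos s+b_j\sin s+h_j(s),$$

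where $h_j$ is orthogonal to $\cos s$ and $\sin s$. By (15) and (14),

$$a_j=U_j(0)+O(\eta),\quad b_j=U_j(\pi/2)+O(\eta),\quad h_j=O(\eta),\quad \langle a_j,b_j\rangle=O(\eta).\tag{18}$$

Define $\phi\in(0,\pi/2)$ by $\cos\phi=1/\cosh(1/N)$, so that $\sin\phi=\tanh(1/N)$. The two chords from $r_ju(s)$ to $r_{j+1}u(s\pm\phi)$ both have squared length

$$\Lambda=2r_jr_{j+1}\sinh(1/N)\sin\phi.$$

By (13), the squared lengths of the corresponding image chords differ by at most $2\eta\Lambda$. When we average this difference over $s$, the terms $\|F\|^2$ cancel, and

$$\Big|\frac1{2\pi}\int_0^{2\pi}\langle U_j(s),\,U_{j+1}(s+\phi)-U_{j+1}(s-\phi)\rangle\,ds\Big|\le2\eta\sinh(1/N)\sin\phi.$$

Put $\Omega_{ij}=\langle a_i,b_j\rangle-\langle b_i,a_j\rangle$. By orthogonality of harmonics and (18), the average equals $\Omega_{j,j+1}\sin\phi+O(\eta^2)$. Hence

$$|\Omega_{j,j+1}|\le2\eta\sinh(1/N)+O(\eta^2N).$$

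By (16), we also have

$$\Omega_{0,j+1}-\Omega_{0j}-\Omega_{j,j+1}=\langle a_0-a_j,b_{j+1}-b_j\rangle-\langle b_0-b_j,a_{j+1}-a_j\rangle=O(\eta^2N).$$

Summing over $j$, and using $N^2\sinh(1/N)\le N+1$ and $\eta N^3\le1$, gives $|\Omega_{0M}|\le2\eta N+O(\eta)$. On the other hand, by (16) and (18),

$$\langle a_0,b_M\rangle+\langle b_0,a_M\rangle=\langle a_0,b_0\rangle+\langle a_M,b_M\rangle-\langle a_M-a_0,b_M-b_0\rangle=O(\eta).$$

Therefore $|\langle b_0,a_M\rangle|\le\eta N+O(\eta)$. By (18), this means

$$|\langle F(rw)/r,\ D(0,e^Nr)\rangle|\le\eta N+O(\eta)\quad\text{for every unit }w\perp v.\tag{19}$$

Let $\zeta$ be any unit vector orthogonal to $D(0,r)$, and write $r\zeta=F(ra)$. By (13) and (14), $\|a\|=1+O(\eta)$ and $\langle a,v\rangle=O(\eta)$. So $\zeta=F(rw)/r+O(\eta)$ for some unit $w\perp v$. By (19), the component of $D(0,e^Nr)$ orthogonal to $D(0,r)$ has norm at most $\eta N+O(\eta)$. The angle in (17) is acute by (16), and $\|D(0,e^Nr)\|=1+O(\eta)$. Since $\arcsin t=t+O(t^3)$, (17) follows. ∎

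**Definition 2** A *standard family* of kernels, one for each $n$, is either of the following.

- The products $\psi(x)=\prod_{i=1}^n\psi_0(x_i)$, where $\psi_0$ is a fixed even, almost everywhere continuous probability density with finite variance. This includes Gaussian smoothing and Steklov averages over cubes.
- The uniform densities on the balls of radius $\sqrt n$ about the origin.

In both cases $\mathbb E\|X\|^2\le C_0n$, with $C_0$ independent of $n$.

**Lemma 5** For a standard family and $0<\nu<1$ there is $h>0$, independent of $n$, such that every $2$-Lipschitz $F$ satisfies

$$\|F_1'(x)v-\mathbb ED(x+X,h)\|\le6\sqrt\nu$$

for all $x$ and all unit $v$.

**Proof** We have $\mathbb ED(x+X,h)=h^{-1}\int_0^hF_1'(x+tv)v\,dt$. For the ball, the volume of a central hyperplane section is at most the volume of the ball. So the densities of $X$ and $X+tv$ have $L^1$ distance at most $2|t|$, and $h=\sqrt\nu$ works.

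For products, round off the steps of a lower Darboux sum of a truncation of $\psi_0$. This gives $\chi\in C_c^\infty(R)$ with $\chi^2\le\psi_0$ and $\int\chi^2\ge1-\nu$. With $q=\chi^2/\int\chi^2$, we can write $\psi_0=(1-\nu)q+\nu\tilde q$ for a probability density $\tilde q$. Also $I=\int_{q>0}(q')^2/q$ is finite.

Generate each coordinate of $X$ from this mixture. Let $S$ be the set of coordinates drawn from $q$, and let $v_S$ be the part of $v$ supported on $S$. Then $\mathbb E\|v-v_S\|\le\sqrt\nu$. So replacing $v$ by $v_S$ changes each of

$$\mathbb EF'(x+X)v\qquad\text{and}\qquad\mathbb E[F(x+X+hv)-F(x+X)]/h$$

by at most $2\sqrt\nu$.

Given $S$, the $L^1$ distance between the densities of $X$ and $X+tv_S$ is at most

$$|t|\,\mathbb E\Big[\,\Big|\sum_{i\in S}v_i\,\frac{q'}q(X_i)\Big|\ \Big|\ S\Big]\le|t|\sqrt I,$$

because the summands are independent and centred. Hence, with $v_S$ in place of $v$, the two expressions differ by at most $2h\sqrt I$. Take $h=\sqrt{\nu/I}$. ∎

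**Theorem 3** Fix a standard family and $0<c<\pi$. Let $s_n(c)$ be the infimum of $\|F_\varepsilon'(x)v\|/l(F)$ over all $F:R^n\to R^n$ with $\kappa(F)\le1+c/\ln n$, all $\varepsilon>0$, all $x$ and all unit $v$. Then

$$\lim_{n\to\infty}s_n(c)=\cos(c/2).$$

Consequently, for all sufficiently large $n$ and every such $F$, both methods using the given kernel are well defined. They stop at or converge to the solution of (1), from every starting point and for all allowed radii and parameters.

**Proof** Lemma 1 gives $\limsup s_n(c)\le\cos\omega$ for every $0<\omega<c/2$. Hence $\limsup s_n(c)\le\cos(c/2)$.

For the lower bound, rescale so that $\varepsilon=1$ and the inequality in (13) holds with $\eta=c/\ln n$ and $l(F)\le1$. Fix $\nu$, take $h$ from Lemma 5, and put $R=\sqrt{C_0n/\nu}$. Then $\mathbb P(\|X\|>R)\le\nu$ and $\ln(R/h)=\frac12\ln n+O(1)$.

By Lemma 4, whenever $\|X\|\le R$, the vector $D(x+X,h)$ makes an angle at most $c/2+o(1)$ with the fixed unit vector $\zeta=D(x,R)/\|D(x,R)\|$. Its norm always lies between $\sqrt{1-\eta}$ and $2$. Lemma 5 now gives

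$$\|F_1'(x)v\|\ge\langle F_1'(x)v,\zeta\rangle\ge(1-\nu)\cos(c/2)-2\nu-6\sqrt\nu-o(1),$$

uniformly in $F$, $x$ and $v$. Let $n\to\infty$ and then $\nu\to0$. Since $\cos(c/2)>0$, the last assertion follows from Lemma 3. ∎

## 4 Some Discussions

Theorem 2 does not contradict the convergence theorem of [1]. The hypothesis that fails is nonsingularity at an accumulation point. Theorems 2 and 3 show that, for averages over cubes or balls in high dimension, the bound $\kappa(F)\le1+c/\ln n$ can replace both nonsingularity hypotheses when $c<\pi$. When $c>\pi$, it cannot replace even the hypothesis at the accumulation point. Lemma 1 holds for every even kernel, so no such kernel improves the limit $\cos(c/2)$.

The two methods differ in Theorem 2 because the smoothing error vanishes at a point where the smoothed Jacobian is singular. The uniform test detects that the radius is too large there, and the pointwise test does not. The trap is small, and it depends on the kernel, the initial radius and the parameters. The theorem is therefore a worst-case statement. Strongly monotone Lipschitz maps admit no such example, since convolution preserves strong monotonicity.

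We have not determined the threshold in a fixed dimension, or the size of its $o(1)$ term. Approximations other than convolution with an even probability density are also not covered.
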